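# From Information-Theoretic Stability to Differential Privacy: Polynomial Cost for Estimation, Exponential Cost for Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stability in mutual information is a relaxation of differential privacy that still guarantees generalization. We study how many examples this relaxation can save, for bounded losses on finite spaces and for algorithms whose guarantees hold under every data distribution. For estimating the risks of all hypotheses at once (query release), the saving is at most polynomial, up to a logarithmic factor in the error. An estimator that attains error $\alpha$ from $m$ examples and reveals at most $k$ nats can be made $(\varepsilon,\delta)$-differentially private with error $O(\alpha\log(mk/\alpha))$ and $\mathrm{poly}(m,k,1/\alpha,1/\varepsilon,\log(1/\delta))$ examples. Neither bound depends on the number of instances or hypotheses. For learning a single good hypothesis, the saving can be exponential, and at fixed accuracy, up to a constant factor in the error, it cannot be larger. The exponential gap occurs in a proper learning problem with binary loss. It also occurs in multiclass classification with a large label set, even for worst-case KL-stability.

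## I. INTRODUCTION

An algorithm generalizes if no single example has much influence on its output. Differential privacy [2] is a strong form of this property. Raginsky, Rakhlin, Tsao, Wu, and Xu [1] proposed a weaker one, *stability in mutual information*, which bounds the information that the output carries about one example given all the others. It is implied by the KL-stability of Bassily et al. [3], and it controls the mutual information between sample and output, which has since become a standard measure of overfitting [4], [5]. This raises a basic question about the definition: can a stable algorithm succeed with far fewer examples than every private algorithm?

The known answers are mostly qualitative. For binary classification, private learnability and learnability with little information are both equivalent to finite Littlestone dimension [6]–[9]. Passing through that dimension gives no polynomial comparison of sample sizes, and the dimension does not characterize private multiclass learning [10]. Polynomial conversions to privacy are known for algorithms whose output is nearly independent of the *whole* sample [11], [12], which covers mutual information below a small constant. A stable algorithm, however, may reveal a number of nats proportional to its sample size. Cuff and Yu [13] relate the two kinds of guarantee for a fixed algorithm, and Dharangutte and Sanyal [14] characterize private binary classification by robustness to the deletion of a fraction of the sample. Closest to our question, Feldman, Lyu, and Talwar [15] derive lower bounds for private estimation from lower bounds on mutual information.

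In this paper, we show that the answer depends on what the algorithm must output.

- **Estimation (Theorem 1).** Suppose that the output must approximate the risk of every hypothesis, under every distribution. Then bounded mutual information can be upgraded to approximate differential privacy, with polynomially many examples and a logarithmic loss in accuracy. Generic private query release pays for the logarithm of the domain size [16], whereas our bounds involve no cardinalities. In this sense the lower-bound method of [15] is complete, up to these losses, for distribution-free query release.
- **Learning (Theorems 2 and 3).** Suppose that the output is one hypothesis of nearly optimal risk. Then the upgrade is possible at exponential cost, and that cost can be necessary. At fixed accuracy, our examples need $O(\log B)$ samples under stability and $B^{\Omega(1)}$ samples under privacy.

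The proof of Theorem 1 turns a low-information estimator into a gate that can be simulated when one of its inputs is missing. Because estimates can be fed back as synthetic data, such gates can be assembled into a circuit that tolerates many missing inputs. A transportation-information inequality then lets us replace the entire sample by an independent one.

The conversions are not computationally efficient, and the polynomial in Theorem 1 has large degree. We do not know whether its logarithmic loss is necessary. We also leave open whether an exponential gap occurs for ordinary binary classification.

**Information-theoretic background.** Logarithms are natural, and $\log_+x=\max(\log x,0)$. We write $D$ for relative entropy, $d_{\rm TV}$ for total variation distance, and $d_{\rm H}$ for Hamming distance. For distributions on a finite set,

$$
\mathbb E_P\log_+\frac PQ\le D(P\|Q)+1,\qquad d_{\rm TV}(P,Q)\le\|\sqrt P-\sqrt Q\|_2. \tag{1}
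$$

We use four known results, all for finite sets.

- *Redundancy–capacity theorem* [17]. If a channel $x\mapsto P_x$ has mutual information at most $k$ for every input distribution, then some $Q$ satisfies $D(P_x\|Q)\le k$ for all $x$.
- *Marton's inequality* [18]. Any distribution $P$ on $\mathsf Z^M$ can be coupled with $\mu^{\otimes M}$ so that the expected Hamming distance is at most $\sqrt{M D(P\|\mu^{\otimes M})/2}$.
- *Amplification by subsampling* [19]. Running a $(1,\delta)$-private algorithm on $m$ out of $N$ examples, drawn uniformly without replacement, is $(\log(1+(e-1)m/N),\,\delta m/N)$-private.
- *Correlated sampling* [20]. One random seed can be used to draw a sample from every distribution on the set, so that the samples from $P$ and $Q$ differ with probability at most $2d_{\rm TV}(P,Q)$.

## II. LEARNING, ESTIMATION, AND STABILITY

A *problem* consists of an instance space $\mathsf Z$, a hypothesis space $\mathsf W$, a benchmark class $\mathsf H\subseteq\mathsf W$, and a loss $\ell:\mathsf W\times\mathsf Z\to[0,1]$. It is *proper* if $\mathsf H=\mathsf W$. Except in Remark 2, these spaces and the output sets of all algorithms are finite.

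The risk of $w$ under $\mu$ is $L_\mu(w)=\mathbb E_\mu\ell(w,Z)$, and $L_s(w)$ is its empirical risk on a sample $s$. An algorithm $A$ maps $s\in\mathsf Z^n$ to a distribution $A_s$. We denote its output on $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ by $Y$. The tuples $s^{-i}$ and $s^{-J}$ are obtained by deleting the indicated coordinates.

A *learner* outputs a hypothesis $w\in\mathsf W$, and an *estimator* outputs a function $R:\mathsf W\to[0,1]$. Their errors are

$$
\operatorname{err}_\mu(w)=\Big(L_\mu(w)-\min_{h\in\mathsf H}L_\mu(h)\Big)_+,\qquad
\operatorname{err}_\mu(R)=\|R-L_\mu\|_\infty .
$$

Either kind of algorithm is *$\alpha$-accurate* if $\mathbb E\operatorname{err}_\mu(Y)\le\alpha$ for every $\mu$. Estimation is thus the release of the statistical queries $\ell(w,\cdot)$, $w\in\mathsf W$.

**Definition 1.** An algorithm $A$ on $n$ examples

1. *has information at most $k$* if $I(S;Y)\le k$ for every $\mu$;
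2. is *$\gamma$-stable in mutual information* [1] if $\frac1n\sum_i I(Y;Z_i|S^{-i})\le\gamma$ for every $\mu$;
3. is *$\gamma$-KL-stable* [3] if $D(A_s\|A_{s'})\le\gamma$ whenever $d_{\rm H}(s,s')\le1$;
4. is *$(\varepsilon,\delta)$-private* if $A_s(E)\le e^\varepsilon A_{s'}(E)+\delta$ for all events $E$ whenever $d_{\rm H}(s,s')\le1$.

Property 3 implies property 2 [1, Lemma 2]. Property 2 implies property 1 with $k=\gamma n$, because independence of the examples gives $I(Y;Z_i|Z_1,\dots,Z_{i-1})\le I(Y;Z_i|S^{-i})$.

Throughout, $\alpha\in(0,1/2]$ and $\gamma,\varepsilon,\delta\in(0,1]$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We first record that privacy yields stability at polynomial cost. This direction is essentially known: it combines the passage from privacy to replicability in [11], [12] with the agreement test of [15]. We include a proof because its main estimate is needed again in Section IV.

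**Lemma 1.** *Let $A$ be $(1,\delta)$-private on $m$ examples. Let $\bar A$ run $A$ on $m$ out of $N$ examples, drawn without replacement, and set $\psi(s)=\sqrt{\bar A_s}$. Then, for every $\mu$,*

$$
\mathbb E\|\psi(S)-\mathbb E\psi(S)\|_2^2\le\frac{m^2}{2N}+m\delta .
$$

*Proof.* Let $P,Q$ be the output distributions of $\bar A$ on neighboring samples, and put $P'=\min(P,(1+2m/N)Q)$. By subsampling, $\sum_y(P-P')(y)\le\delta m/N$. At points where $P\ge Q$,

$$
(\sqrt P-\sqrt Q)^2\le(\sqrt{P'}-\sqrt Q)^2+(P-P')\le (m/N)^2Q+(P-P').
$$

Adding the symmetric bound gives $\|\sqrt P-\sqrt Q\|_2^2\le m^2/N^2+2\delta m/N$. Now apply the Efron–Stein inequality to each coordinate of $\psi$. ∎

**Proposition 1.** *An $\alpha$-accurate $(1,1/(100m))$-private learner or estimator on $m$ examples yields a $3\alpha$-accurate one on $O(m^2\gamma^{-1}\log(1/\alpha))$ examples that is $\gamma$-stable in mutual information.*

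*Proof.* Take $N=50m^2$. By Lemma 1 and (1), independent samples satisfy $\mathbb E\,d_{\rm TV}(\bar A_S,\bar A_{S'})\le1/5$. Two runs of $\bar A$ that use correlated sampling therefore agree with probability at least $3/5$.

Make $\lceil2\log(1/\alpha)\rceil$ independent trials of this kind. Output the first agreed value, or a default if there is none. The expected error is at most $5\alpha/3+\alpha$. Given the seeds and all examples but one, the output takes at most two values, so each term $I(Y;Z_i|S^{-i})$ is at most $\log2$. Padding the sample with unused examples brings the average below $\gamma$. ∎

Both conversions in the opposite direction use the next lemma. It suffices that an *independent* sample can guess the output, even with exponentially small probability. The mechanism is a weighted form of sparse selection [21], which was applied to private learning in [22].

**Lemma 2.** *Let $A$ be an $\alpha$-accurate learner or estimator on $M$ examples, with output distribution $P_\mu$ under $\mu$. Suppose that there are $b\ge1$ and an algorithm $Q$ on $M$ examples such that, for every $\mu$ and independent $Y\sim P_\mu$ and $S'\sim\mu^{\otimes M}$,*

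$$
\mathbb P\big[Q_{S'}(Y)\ge e^{-b}P_\mu(Y)\big]\ge0.9 . \tag{2}
$$

*Then there is an $O(\alpha)$-accurate $(\varepsilon,\delta)$-private algorithm of the same kind with sample size*

$$
O\Big(\frac{M+\alpha^{-2}}{\varepsilon}\Big(b+\log\frac1{\varepsilon\delta\alpha}\Big)\Big).
$$

*Proof.* We first construct a test, based on fresh examples, with two properties. It accepts an independent $Y\sim P_\mu$ with probability at least $0.98$. It accepts each fixed $y$ with $\operatorname{err}_\mu(y)>1002\alpha$ with probability at most $1/4$.

For estimators, draw one output $Y_1$ of $A$ and accept $y$ if $\|y-Y_1\|_\infty\le200\alpha$. Both properties follow from Markov's inequality.

For learners, draw independent outputs $Y_1,\dots,Y_{100}$ and a sample $S''$, and accept $y$ if $L_{S''}(y)\le\max_jL_{S''}(Y_j)+\alpha$. With $|S''|=O(\alpha^{-2})$, all 101 empirical risks are within $\alpha/2$ of their means with probability at least $0.99$. The first property follows from $\mathbb P[L_\mu(Y)>\max_jL_\mu(Y_j)]\le1/101$. The second follows from $\mathbb P[\max_j\operatorname{err}_\mu(Y_j)>1000\alpha]\le0.1$.

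*The mechanism.* Split the data into $t$ blocks, each containing a sample $S'$ and the examples for one test. Give the pairs $\omega=(y,u)$, $u>0$, the product of counting and Lebesgue measure. Each block defines a set

$$
V=\{(y,u):\ y\text{ is accepted and }u\le e^bQ_{S'}(y)\}
$$

of measure at most $e^b$. Let $c(\omega)$ count the blocks whose sets contain $\omega$, and put $\lambda=\varepsilon/3$. Let $F$ be the measure with density $e^{\lambda c}\mathbf 1\{c\ge1\}$, together with an extra atom of mass $\kappa=e^b/(\lambda\delta)$. Sample from $F$, normalized by its total mass $|F|$. Output the coordinate $y$, or a default if the atom is drawn.

*Privacy.* If $F'$ arises by changing one block, then $F'(E)\le e^\lambda(F(E)+e^b)$ for every event $E$, and symmetrically. In particular, $|F|\le e^\lambda(1+e^b/\kappa)|F'|\le e^{2\lambda}|F'|$. Hence

$$
\frac{F'(E)}{|F'|}\le e^{3\lambda}\frac{F(E)}{|F|}+\frac{e^{\lambda+b}}{\kappa}\le e^\varepsilon\frac{F(E)}{|F|}+\delta .
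$$

*Accuracy.* Let $\pi(\omega)=\mathbb P[\omega\in V]$. The set $\{(y,u):u\le P_\mu(y)\}$ has measure one, and the average of $\pi$ on it is at least $0.88>7/8$. Thus $\pi\ge3/4$ on a subset of measure at least $1/2$. By the inequalities of Hoeffding and Markov, $c\ge2t/3$ on half of this subset, except with probability $2e^{-t/72}$. In that case $|F|\ge e^{2\lambda t/3}/4$.

If $\operatorname{err}_\mu(y)>1002\alpha$, then $\pi=\pi(y,u)\le1/4$, and

$$
\mathbb E\big[e^{\lambda c}\mathbf 1\{c\ge1\}\big]\le\mathbb E[ce^{\lambda c}]
=t\pi e^\lambda\big(1+\pi(e^\lambda-1)\big)^{t-1}\le2t\pi e^{\lambda t/2}.
$$

Since $\int\pi\le e^b$, the probability of drawing such a $y$ or the atom is at most

$$
2e^{-t/72}+4\big(\kappa+2te^{b+\lambda t/2}\big)e^{-2\lambda t/3}.
$$

This is at most $\alpha$ for some $t=O(\varepsilon^{-1}(b+\log\frac1{\varepsilon\delta\alpha}))$. ∎

## III. STABILITY AND PRIVACY FOR ESTIMATION

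Our main result is the following converse to Proposition 1.

**Theorem 1.** *Suppose that a problem has an $\alpha$-accurate estimator on $m\ge2$ examples with information at most $k$, where $k\ge1$. Then it has an $(\varepsilon,\delta)$-private estimator with accuracy $O(\alpha\log(mk/\alpha))$ and sample size*

$$
O\Big(\frac{m^{74}k^3}{\alpha^4\,\varepsilon}\log\frac e{\varepsilon\delta}\Big).
$$

*In particular, this holds with $k=m$ if the given estimator is $1$-stable in mutual information.*

Minimizing the private estimate over $\mathsf H$ gives a private learner with at most twice the error. The logarithmic loss disappears when we compare polynomial rates.

**Corollary 1.** *For a family of problems indexed by $d\ge2$, and any fixed $\gamma$, the following are equivalent.*

1. *There are $\alpha$-accurate estimators, $\gamma$-stable in mutual information, with sample size $\mathrm{poly}(d,1/\alpha)$.*
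2. *There are $\alpha$-accurate $(\varepsilon,\delta)$-private estimators with sample size $\mathrm{poly}(d,1/\alpha,1/\varepsilon,\log(1/\delta))$.*

*Proof.* Suppose that the sample size in 1 is at most $(d/\alpha)^p$, with $p\ge1$. Apply Theorem 1 at accuracy $\alpha'=c\alpha^2/d$. The resulting error is $O(p\alpha'\log(d/\alpha'))=O(p\sqrt{d\alpha'})$, which is at most $\alpha$ for a small constant $c=c(p)$. Conversely, 2 allows $\delta\le1/(100n)$ at a polynomial sample size $n$, so Proposition 1 applies. ∎

The rest of this section proves Theorem 1. Let $A$ be the given estimator. For distributions on $\mathsf Z$, write $\|\mu-\nu\|=\|L_\mu-L_\nu\|_\infty$. This is a seminorm of $\mu-\nu$, and it is at most $d_{\rm TV}(\mu,\nu)$.

### A. A gate that tolerates one missing input

For each output $R$ of $A$, fix a distribution $\nu_R$ minimizing $\|L_\nu-R\|_\infty$. Let $G$ be the algorithm that runs $A$ and then draws one point from $\nu_R$. Let $\Phi\mu$ be the distribution of that point when the input is drawn from $\mu^{\otimes m}$. Data processing and the bound $\|\nu_R-\mu\|\le2\|R-L_\mu\|_\infty$ give, for every $\mu$,

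$$
\mathbb E\,D(G_S\|\Phi\mu)\le k,\qquad\|\Phi\mu-\mu\|\le2\alpha. \tag{3}
$$

Put $r=m^2$. The *gate* $\Gamma$ takes $u\in\mathsf Z^r$, draws $m$ of its coordinates uniformly without replacement, and applies $G$. The next lemma turns the average bound in (3) into a worst-case bound.

**Lemma 3.** *For every $i\in[r]$ and every $u^{-i}$, there is a distribution $\Gamma^i_{u^{-i}}$ such that $D(\Gamma_u\|\Gamma^i_{u^{-i}})\le2k$ for all values of $u_i$.*

*Proof.* Fix $i$ and $u^{-i}$. Let $\nu$ be any distribution on $\mathsf Z$, and set

$$
\mu=\frac1r\Big(\nu+\sum_{j\ne i}\delta_{u_j}\Big).
$$

To generate $S\sim\mu^{\otimes m}$, draw $m$ independent uniform indices in $[r]$. Replace each index $j\ne i$ by $u_j$, and each occurrence of $i$ by a fresh draw from $\nu$.

The indices are distinct with probability at least $1-m^2/(2r)=1/2$. Conditioned on this event, $S$ is distributed as the subsample drawn by the gate when $u_i\sim\nu$. Nonnegativity and convexity of relative entropy give

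$$
k\ge\tfrac12\,\mathbb E\big[D(G_S\|\Phi\mu)\mid\text{distinct indices}\big]\ge\tfrac12\,\mathbb E_{u_i\sim\nu}D(\Gamma_u\|\Phi\mu).
$$

The last expectation bounds the mutual information of the channel $u_i\mapsto\Gamma_u$ under input $\nu$. Since $\nu$ was arbitrary, the redundancy–capacity theorem applies. ∎

### B. A circuit that tolerates many missing inputs

Consider a layered circuit in which each gate reads $r$ distinct positions of the preceding layer. Declare some of the circuit's inputs *erased*, and call a gate erased if at least two of its inputs are erased. We want a shallow circuit in which erasures die out. Threshold circuits play a similar role in player emulation for secure computation [23].

**Lemma 4.** *Let $n\ge r^8$ be even. There is a layer of $r^2n/2$ gates on $n$ inputs such that erasing any $j\le n/r^8$ inputs erases at most $2j$ gates.*

*Proof.* Let the gates choose their input sets independently and uniformly. A fixed set of $j\ge1$ inputs erases a given gate with probability at most $r^2j^2/(2n^2)$. The probability that some set of size $j$ erases at least $2j$ gates is therefore at most

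$$
\Big(\frac{en}j\Big)^j\Big(\frac{er^2n}{4j}\Big)^{2j}\Big(\frac{r^2j^2}{2n^2}\Big)^{2j}
=\Big(\frac{e^3r^8j}{64n}\Big)^j\le3^{-j}.
$$

These probabilities sum to less than one. ∎

Follow this layer by two more. Each of them partitions the preceding layer into groups of $r$ and has one gate per group, so each at least halves the number of erasures. We call the three layers a *stage*. A stage maps $n$ inputs to $n/2$ outputs, and it maps $j\le n/r^8$ erasures to at most $j/2$.

Set

$$
n_0=\max\{r^8,\lceil m^2/\alpha\rceil\},\qquad T=\lceil\log_2(800\,mn_0k)\rceil,\qquad N=2^Tn_0 .
$$

Stack $T$ stages, going from width $N$ to width $n_0$. Before each layer is read, shuffle it by an independent uniform permutation. The output of the circuit is the first entry of the shuffled last layer. The circuit has two properties.

*Erasures die out.* The bounds above depend only on the number of erasures, so they hold for all choices of the permutations. Fewer than $2^t$ erasures at width $2^tn_0$ become fewer than $2^{t-1}$ after one stage. Hence, if fewer than $2^T$ inputs are erased, no gate of the last layer is erased.

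*The bias is small.* Condition on the values in one layer, and let $\pi$ be their empirical distribution. Because of the shuffle, each gate of the next layer applies $G$ to $m$ of these values drawn uniformly without replacement. Every layer has at least $n_0$ entries, so this subsample is within total variation distance $m^2/(2n_0)\le\alpha$ of $\pi^{\otimes m}$. By (3), the conditional expectation of the next empirical distribution is within $3\alpha$ of $\pi$ in $\|\cdot\|$. Now take expectations and sum over the $3T$ layers. For inputs drawn from $\mu^{\otimes N}$, the distribution $\nu$ of the circuit's output satisfies

$$
\|\nu-\mu\|\le9T\alpha .
$$

Define a new estimator $\hat A$ on $M=mN$ examples. It runs $m$ independent copies of the circuit on disjoint groups of examples and applies $A$ to their outputs $X_1,\dots,X_m$. These outputs are i.i.d. with distribution $\nu$, and the guarantees of $A$ hold under $\nu$. The output $Y$ of $\hat A$ therefore satisfies

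$$
\mathbb E\operatorname{err}_\mu(Y)\le(9T+1)\alpha,\qquad I(S;Y)\le I(X_1,\dots,X_m;Y)\le k. \tag{4}
$$

The information bound has not grown with the circuit, while the number of tolerated erasures is proportional to its width.

### C. Transporting the sample

We now verify (2) for $\hat A$. Let $P_\mu$ denote the distribution of its output.

*The cost of guessing gate values.* For a run of $\hat A$, define

$$
C=\sum_{\text{gates}}\ \sum_{i=1}^r\log_+\frac{\Gamma_u(v)}{\Gamma^i_{u^{-i}}(v)},
$$

where $u$ and $v$ are the input and output of the gate in that run. There are at most $(r^2+r+1)M\le2r^2M$ gates. Lemma 3 and (1) give $\mathbb EC\le2r^3M(2k+1)\le6r^3Mk$. Put $c=240r^3Mk$ and

$$
\tilde p(y|s)=\mathbb P[Y=y,\ C\le c\mid S=s].
$$

Markov's inequality gives $\mathbb P[C>c]\le1/40$. Moreover,

$$
\mathbb P\Big[C\le c,\ \tilde p(Y|S)<\frac{P_\mu(Y)}{40}\Big]
=\mathbb E\sum_y\tilde p(y|S)\,\mathbf 1\Big\{\tilde p(y|S)<\frac{P_\mu(y)}{40}\Big\}\le\frac1{40}.
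$$

Therefore

$$
\mathbb P\big[\tilde p(Y|S)\ge P_\mu(Y)/40\big]\ge1-\tfrac2{40}. \tag{5}
$$

*Running with erased examples.* Let $J\subseteq[M]$ have $|J|<2^T$, and declare the examples in $J$ erased. Modify $\hat A$ as follows. A gate with exactly one erased input, in position $i$, draws its value from $\Gamma^i_{u^{-i}}$. Everything else is unchanged.

Given the permutations, a gate that is not erased now reads only values that are not erased. The last layers contain no erased gates. Hence the output distribution of the modified algorithm depends on $s$ only through $s^{-J}$. Call it $Q^J_{s^{-J}}$.

Consider a complete transcript, consisting of the permutations, all gate values, and the output. Its probability under the modified algorithm is at least $e^{-C}$ times its probability under $\hat A$. Summing over the transcripts with output $y$ and $C\le c$ gives

$$
Q^J_{s^{-J}}(y)\ge e^{-c}\tilde p(y|s).
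$$

Let $Q_s$ be the average of $Q^J_{s^{-J}}$ over all $J$ with $|J|<2^T$. This algorithm does not depend on $\mu$. Taking $J$ to be the set of positions where $s$ and $s'$ differ, we obtain

$$
d_{\rm H}(s,s')<2^T\quad\Longrightarrow\quad Q_{s'}(y)\ge2^{-M}e^{-c}\,\tilde p(y|s). \tag{6}
$$

*Coupling with an independent sample.* For each $y$, use Marton's inequality to couple the conditional distribution of $S$ given $Y=y$ with $\mu^{\otimes M}$. This produces a sample $S'$ whose conditional distribution given $Y$ is always $\mu^{\otimes M}$. Thus $S'$ is independent of $Y$. By Jensen's inequality and (4), $\mathbb E\,d_{\rm H}(S,S')\le\sqrt{Mk/2}$. Since $M=2^Tmn_0$,

$$
\mathbb P[d_{\rm H}(S,S')\ge2^T]\le\sqrt{\frac{mn_0k}{2^{T+1}}}\le\frac1{40}. \tag{7}
$$

By (5)–(7), with probability at least $1-3/40>0.9$,

$$
Q_{S'}(Y)\ge e^{-b}P_\mu(Y),\qquad b=c+M\log2+\log40=O(m^6Mk).
$$

This is (2). If $(9T+1)\alpha>1/2$, the theorem is trivial. Otherwise, apply Lemma 2 to $\hat A$. We have $T=O(\log(mk/\alpha))$, $M=O(m^2n_0^2k)$, and $M\ge\alpha^{-2}$. The resulting sample size is

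$$
O\Big(\frac{m^{10}n_0^4k^3}{\varepsilon}\log\frac e{\varepsilon\delta}\Big),
$$

and $n_0\le m^{16}/\alpha$. This proves Theorem 1. ∎

**Remark 1.** The proof applies the assumptions on $A$ to distributions other than the true one: to the mixtures in Lemma 3 and to the synthetic data in the circuit. It therefore does not cover guarantees restricted to a parametric family.

## IV. STABILITY AND PRIVACY FOR LEARNING

A good hypothesis need not provide synthetic data, so the circuit is not available for learners. A conversion at exponential cost follows from a standard covering argument, in the spirit of [26].

**Theorem 2.** *An $\alpha$-accurate learner on $m$ examples with information at most $k$, where $k\ge1$, yields an $O(\alpha)$-accurate $(\varepsilon,\delta)$-private learner with sample size*

$$
e^{O(k)}\,\frac{m+\alpha^{-2}}{\varepsilon}\,\log\frac1{\varepsilon\delta\alpha}.
$$

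*Proof.* Let $\rho(s,y)=A_s(y)/P_\mu(y)$ and $K=e^{200k}$. By (1) and Markov's inequality, $\rho(S,Y)>K$ has probability at most $0.01$ under the joint distribution of sample and output. So, for a set of $y$ of $P_\mu$-probability at least $0.98$,

$$
\mathbb E_S\big[\rho(S,y)\mathbf 1\{\rho(S,y)\le K\}\big]=\mathbb P[\rho(S,Y)\le K\mid Y=y]\ge\tfrac12 .
$$

For these $y$, we have $\mathbb P_S[\rho(S,y)\ge1/4]\ge1/(4K)$. Let $Q$ average the output distributions of $A$ on $t=\lceil12K\rceil$ independent samples. Then (2) holds with $b=\log(4t)$, since $0.98(1-e^{-3})>0.9$. Apply Lemma 2 with $M=tm$. ∎

For stable learners and fixed accuracy and privacy parameters, this bound is $e^{O(m)}$. The exponential cannot be avoided.

**Theorem 3.** *For every integer $B\ge3$, there are two problems with $\{0,1\}$-valued loss that have the following properties. Each has, for all $\alpha$ and $\gamma$, an $\alpha$-accurate learner that is $\gamma$-stable in mutual information and has sample size*

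$$
O\Big(\frac{\log(1/\alpha)\,\log(B/\alpha)}{\gamma\,\alpha^2}\Big).
$$

1. *The first is a multiclass classification problem with $2^{O(B^3)}$ labels, and its learner is even $\gamma$-KL-stable. Every $1/4$-accurate $(1,1/(100n))$-private learner on $n$ examples has $n=\Omega(\sqrt B)$, even if it may output arbitrary classifiers.*
2. *The second is a proper problem. Every $1/2$-accurate $(\varepsilon,1/(4n))$-private learner on $n$ examples has $n\ge e^{-\varepsilon}B/32$.*

*Both lower bounds require accuracy only on distributions for which some member of $\mathsf H$ has zero risk.*

In both problems, a few examples suggest a good hypothesis, and no one of them is needed to place it on a short list. This gives stability. Different samples, however, suggest different hypotheses, which obstructs privacy. The next lemma formalizes the first point.

Suppose that each pair of instances has a list $\Lambda(z,z')\subseteq\mathsf W$ of size at most $K_0$, where $K_0\ge1$. Fix a default hypothesis $w_0$, and define

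$$
\Lambda[s]=\{w_0\}\cup\bigcup_{j,j'}\Lambda(z_j,z_{j'}),\qquad
\mathcal C(s)=\bigcap_i\Lambda[s^{-i}],
$$

where $j=j'$ is allowed. Adding examples can only enlarge $\mathcal C(s)$. Let $\mathsf W_0$ consist of $w_0$ and all listed hypotheses.

Call the lists *$\alpha$-adequate* if, for every $\mu$, one of the following holds:

- every hypothesis has error at most $3\alpha$; or
- there is $E\subseteq\mathsf Z^2$ with $\mu^{\otimes2}(E)\ge\alpha^2$ such that $\mathcal C(z_1,z_2,z_3,z_4)$ contains a hypothesis of error at most $\alpha$ whenever $(z_1,z_2),(z_3,z_4)\in E$.

**Lemma 5.** *If the lists are $\alpha$-adequate, there is a $7\alpha$-accurate learner that is $\gamma$-stable in mutual information and has sample size $O(\gamma^{-1}\alpha^{-2}\log(1/\alpha)\log(K_0/\alpha))$. The same holds for $\gamma$-KL-stability with $K_0$ replaced by $K_0\log(e|\mathsf W_0|)$.*

*Proof.* Put $m=4\lceil\alpha^{-2}\log(1/\alpha)\rceil$, $K=m^2K_0+1$, and $\beta=(\log K)/\alpha$. Shuffle the $n$ examples and split them into a part $s$ of size $m$ and a part $\tilde s$ of size $n'=n-m$. Output $w\in\mathcal C(s)$ with probability proportional to $e^{-\beta L_{\tilde s}(w)}$.

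Group each half of $s$ into disjoint pairs. In the second case of adequacy, each half contains a pair from $E$, except with probability $\alpha$. In either case, $\mathbb E\min_{w\in\mathcal C(s)}\operatorname{err}_\mu(w)\le3\alpha$.

The mean empirical risk under this Gibbs distribution exceeds the minimum over $\mathcal C(s)$ by at most $(\log K)/\beta=\alpha$. By Hoeffding's lemma, the Gibbs distributions for neighboring $\tilde s$ have relative entropy at most $\beta^2/(2n'^2)$. Their total variation distance is thus at most $\beta/(2n')$, which also bounds the expected generalization gap [1, Theorem 1]. For $n'\ge\beta/\alpha$, the learner is $5\alpha$-accurate.

Conditioning on the shuffle can only increase $I(Y;Z_i|S^{-i})$, since the shuffle is independent of the data. If example $i$ falls in $s$, then the output lies in a set of size at most $K$ determined by the other examples. Hence

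$$
I(Y;Z_i|S^{-i})\le\frac mn\log K+\frac{\beta^2}{2n'^2}. \tag{8}
$$

This proves the first claim.

For the second claim, let $\theta=\alpha/\log(e|\mathsf W_0|)$. Mix the Gibbs distribution with the uniform distributions on $\Lambda[s]$ and on $\mathsf W_0$, using weights $1-2\theta,\theta,\theta$. This adds at most $2\alpha$ to the error. If $s$ and $s'$ are neighbors, then $\mathcal C(s)\subseteq\Lambda[s']$. By convexity, the relative entropy between the two mixtures is at most

$$
\log(K/\theta)+2\theta\log(|\mathsf W_0|/\theta)\le\log(K/\theta)+2 .
$$

Changing $\tilde s$ still costs at most $\beta^2/(2n'^2)$. Averaging over the shuffle and using joint convexity, we bound the KL-stability parameter by the right side of (8), with $\log K$ replaced by $\log(K/\theta)+2$. ∎

### A. Examples

We prove Theorem 3 by constructing the two problems. Their lists are adequate at every accuracy, so the upper bounds follow from Lemma 5 with $\alpha/7$ in place of $\alpha$. Below, $f$ denotes a two-element subset of $[B]$.

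*1) Classification with masked labels:* Let $\Sigma$ be the set of bit arrays $\sigma$ with an entry $y_c$ for each $c\in[B]$ and an entry $u_{f,c}$ for each $f$ and $c\notin f$. Define the feature vector

$$
x_c(\sigma)=\Big(c,\ \ (u_{f,d})_{f\ni c,\ d\notin f},\ \ (u_{f,c}\oplus y_c)_{f\not\ni c}\Big).
$$

The feature space $\mathsf X$ consists of all tuples of this format. If $x$ has index $c\notin f$, let $v_f(x)$ be the entry of its last component indexed by $f$. The label set is the disjoint union $\{0,1\}\sqcup\Sigma$, and $\mathsf H$ consists of the classifiers

$$
h_\sigma(x)=\begin{cases}y_c,&x=x_c(\sigma)\text{ for some }c,\\ \sigma,&\text{otherwise.}\end{cases}
$$

The use of labels that name the target comes from [24]. Instances are labeled feature vectors, the loss is misclassification, and $\mathsf W$ contains all classifiers on $\mathsf X$.

*Upper bound.* For a pair $f$ and $t\in\{0,1\}^B$, define a classifier $g_{f,t}$ as follows. On a feature vector $x$ of index $c$, it predicts $t_c$ if $c\in f$, and $t_c\oplus v_f(x)$ otherwise. Let $g_f^\sigma$ be the choice with $t_d=y_d$ for $d\in f$ and $t_d=u_{f,d}$ for $d\notin f$. It predicts $y_c$ on $x_c(\sigma)$ for every $c$.

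If $c\in f$, then $x_c(\sigma)$ determines $g_f^\sigma$ up to two bits. Let an instance of index $c$ list the resulting $4(B-1)$ candidates, together with $h_\sigma$ if its label is some $\sigma\in\Sigma$. Let $\Lambda(z,z')$ be the union of the lists of $z$ and $z'$. Then $K_0\le8B$ and $\log|\mathsf W_0|=O(B^3)$.

To check adequacy, let $h_\sigma$ be optimal in $\mathsf H$ for $\mu$. The instances that it classifies correctly are of two kinds. Those with label $\sigma$ have some mass $p_1$, and those of the form $(x_c(\sigma),y_c)$ have some mass $p_2$.

- If $p_1\ge\alpha$, let $E$ consist of pairs of the first kind. Every such instance lists $h_\sigma$.
- If $p_1<\alpha\le p_2$, let $E$ consist of pairs of the second kind. Two such instances both list $g_f^\sigma$ for any $f$ containing their indices. This classifier has risk at most $1-p_2\le L_\mu(h_\sigma)+\alpha$.
- Otherwise $L_\mu(h_\sigma)>1-2\alpha$, so every classifier has error at most $2\alpha$.

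A hypothesis listed by two examples belongs to $\mathcal C$, so the lists are adequate.

*Lower bound.* Let $A$ be $(1,1/(100n))$-private on $n$ examples. Form $\bar A$ and $\psi$ as in Lemma 1, with $N=50n^2$. On i.i.d. data, $\bar A$ and $A$ have the same output distribution.

Draw $\sigma$ uniformly, and let $\mu_\sigma$ be uniform on the $B$ instances $(x_c(\sigma),y_c)$. A sample from $\mu_\sigma$ is specified by $\sigma$ and a uniform index vector $a\in[B]^N$. Write $\psi_a(\sigma)$ for the corresponding unit vector. By Lemma 1, its variance given $\sigma$ is at most $0.02$.

Expand $\psi_a$ in the Fourier–Walsh basis of the bits of $\sigma$. It depends on $y_c$ only if $c$ occurs in $a$, and on $u_{f,c}$ only if an element of $f\cup\{c\}$ occurs in $a$. For each nonempty set $U$ of bits, the coefficient $\hat\psi_a(U)$ is therefore nonzero with probability at most $3N/B$ over $a$. The Cauchy–Schwarz inequality and Parseval's identity give

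$$
\operatorname{Var}_\sigma\big(\mathbb E_a\psi_a(\sigma)\big)
=\sum_{U\ne\emptyset}\|\mathbb E_a\hat\psi_a(U)\|_2^2
\le\frac{3N}B\,\mathbb E_a\sum_U\|\hat\psi_a(U)\|_2^2=\frac{3N}B .
$$

Suppose that $B\ge15000n^2$. Then the total variance of $\psi_a(\sigma)$ is at most $0.03$. Let $S'$ be the sample specified by an independent copy of $(\sigma,a)$. By (1),

$$
\mathbb E\,d_{\rm TV}(\bar A_S,\bar A_{S'})\le\sqrt{0.06}<\tfrac14 .
$$

The bit $y_c$ is uniform and independent of $x_c(\sigma)$. The output on $S'$ is independent of $\sigma$, so its expected risk under $\mu_\sigma$ is at least $1/2$. The output on $S$ therefore has expected risk greater than $1/4$, although $h_\sigma$ has risk zero. This proves part 1.

*2) Finding a dominating vertex:* We use a theorem of Otto [25]. Every finite hypergraph has a finite cover whose Gaifman graph has no induced four-cycle. The Gaifman graph joins two vertices when they lie in a common hyperedge. A cover is a hypergraph with a vertex map $\varphi$ to the original one, such that:

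- each hyperedge maps bijectively onto a hyperedge, and every hyperedge is such an image;
- for every hyperedge $\sigma$ of the cover and $\tau$ of the original, some hyperedge $\sigma'$ satisfies $\varphi(\sigma')=\tau$ and $\varphi(\sigma\cap\sigma')=\varphi(\sigma)\cap\tau$.

Call the pairs $f\subset[B]$ *types*. Apply the theorem to the hypergraph with 16 vertices of each type, whose hyperedges are all sets containing exactly one vertex of each type. We obtain a graph with typed vertices and a nonempty family $\Sigma$ of cliques such that:

- (a) vertices of the same type are not adjacent, and there is no induced four-cycle;
- (b) each $\sigma\in\Sigma$ has exactly one vertex $\sigma_f$ of each type $f$;
- (c) for each $\sigma$ and $f$, at least 16 members of $\Sigma$ agree with $\sigma$ at all types other than $f$.

Let $\mathsf W=\mathsf H$ be the vertex set. An instance is a clique whose set of types is $\{f:a\in f\}$ for some $a\in[B]$. Put $\ell(w,z)=0$ if $z\cup\{w\}$ is a clique, and $\ell(w,z)=1$ otherwise.

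*Upper bound.* Call $z,z'$ *compatible* if $z\cup z'$ is a clique. Any two instances have a type in common, so compatible instances share a vertex.

If $z,z'$ are incompatible, their union contains two distinct nonadjacent vertices. A hypothesis with zero loss on both instances is a common neighbor of these two vertices. By (a), the common neighbors form a clique, so there are at most $\binom B2$ of them. Let $\Lambda(z,z')$ consist of $z\cup z'$ and, in the incompatible case, all hypotheses with zero loss on both instances. Then $K_0\le2B^2$.

To check adequacy, let $w^*$ be optimal for $\mu$, and let $F=\{z:\ell(w^*,z)=0\}$. If $\mu(F)\le3\alpha$, every hypothesis has error at most $3\alpha$. If the incompatible pairs in $F^2$ have mass at least $\alpha^2$, take them as $E$. Each such pair lists $w^*$, so two of them place $w^*$ in $\mathcal C$.

In the remaining case, let $g(z)$ be the mass of the instances in $F$ that are incompatible with $z$. By Markov's inequality, $\mu\{z\in F:g(z)>\alpha\}<\alpha$. Let $E$ consist of the compatible pairs $(z,z')\in F^2$ with $g(z)\le\alpha$. Its mass is at least $(\mu(F)-\alpha)^2\ge\alpha^2$. A vertex shared by such a pair lies in both $\Lambda(z,z)$ and $\Lambda(z',z')$, and hence in $\mathcal C$. It has zero loss on every instance compatible with $z$, so its error is at most $\alpha$.

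*Lower bound.* Draw $\sigma$ uniformly from $\Sigma$. Let $\mu_\sigma$ be uniform on the instances $z_a=\{\sigma_f:a\in f\}$, $a\in[B]$. Every vertex of $\sigma$ has risk zero. Let $Y$ be the output of an $(\varepsilon,\delta)$-private learner on $z_{a_1},\dots,z_{a_n}$, and let $z_a$ be an independent test instance.

Call a type *hidden* if it contains none of the $a_i$. Fix the indices and a hidden type $f$. Given the other vertices of $\sigma$, the vertex $\sigma_f$ is uniform on at least 16 possibilities, by (c), and is independent of $Y$. There are three ways for $\ell(Y,z_a)$ to vanish.

First, $Y$ may be a vertex of $\sigma$ of hidden type. This has probability at most $\frac1{16}\sum_f\mathbb P[Y\text{ has type }f]=\frac1{16}$.

Second, $Y$ may belong to some $z_{a_i}$. If example $i$ is replaced by an independent one, the resulting output lies in $z_{a_i}$ with probability at most $2/B$. By privacy and a union bound, this case has probability at most $n(2e^\varepsilon/B+\delta)$.

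Third, $Y$ may lie outside $\sigma$. Draw $b\ne a$ uniformly, and put $f=\{a,b\}$. This type is hidden except with probability at most $2n/B$. When it is hidden, condition on all indices, on $Y$, and on the other vertices of $\sigma$. We may assume that $Y$ is not one of those vertices. Zero loss with $Y\notin\sigma$ requires $Y$ to be adjacent to $\sigma_f$. If $Y$ were adjacent to two possible values $u,u'$ of $\sigma_f$, then $Y$ would have a type $f'\ne f$, and $Y,u,\sigma_{f'},u'$ would be an induced four-cycle. This case therefore has probability at most $2n/B+1/16$.

Altogether,

$$
\mathbb P[\ell(Y,z_a)=0]\le\frac18+\frac{4e^\varepsilon n}B+n\delta .
$$

For a $1/2$-accurate learner, the left side is at least $1/2$. With $\delta\le1/(4n)$, this gives $n\ge e^{-\varepsilon}B/32$ and completes the proof of Theorem 3. ∎

**Remark 2.** The gap also appears in the rates for a single countable problem. Take the disjoint union of the second examples with $B=2^j$, $j\ge2$. Use the loss $1-(1-\ell)/j$ within part $j$, and loss one across parts. Only parts with $j\le1/\alpha$ need lists, since a hypothesis from any other part has risk at least $1-\alpha$. The adequacy argument is unchanged, with $K_0\le2\cdot4^{1/\alpha}$. Thus $O(\gamma^{-1}\alpha^{-3}\log(1/\alpha))$ examples suffice for $\alpha$-accurate learning under $\gamma$-stability in mutual information. For small $\alpha$, the lower bound in part $j=\lfloor1/(2\alpha)\rfloor$ shows that $(1,1/(4n))$-private learning requires $n=2^{\Omega(1/\alpha)}$.
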